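# Spatial Adaptation to Balanced Star-Shaped Neighborhoods in the Plane at a Logarithmic Price

Claude

*Autonomous unpublished manuscript*

***Abstract*—Directional denoising algorithms try to find, at every point, the largest star-shaped neighborhood on which an image is nearly constant. We study how closely this ideal choice can be imitated in mean squared error over the image. The image is an arbitrary bounded measurable function on a square. The observations follow an exponential family whose variance is bounded away from zero and infinity. Bias is measured by the maximal deviation over the neighborhood. We construct one estimate that matches the oracle over all star-shaped neighborhoods, provided that the variance term is multiplied by a logarithm and is computed from the area of the symmetric core of the neighborhood's convex hull. For neighborhoods whose hull is balanced about the estimation point, this gives the usual ideal risk up to one logarithm, for any number of sectors. The logarithm in the variance term has the optimal order, and the area of the core cannot be replaced by that of the neighborhood. The estimate is defined by exhaustive search.**

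***Index Terms*—Anisotropic imaging, exponential family, intersection of confidence intervals (ICI), oracle inequality, penalized likelihood, star-shaped neighborhoods.**

## I. Introduction

Spatial adaptation is well understood when the candidate windows at a point are nested. Lepski's method [2] and the ICI rule [3] then reproduce the best bias-variance tradeoff, with the variance multiplied by a logarithm of the sample size.

For images the shape of the window matters as much as its size. The algorithms of [4] and [1] therefore assemble a star-shaped neighborhood from sectors of individually chosen lengths. Katkovnik and Spokoiny [1] proved an oracle result for a single sector in exponential family models, and left the theory for star-shaped neighborhoods as an open question. Such neighborhoods are not nested, and their number is exponential in the number of sectors. With unrestricted directions, they form an infinite-dimensional family at every point.

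The closest earlier results restrict either the windows or the images. The anisotropic rules of [5] and [6] use windows with fixed axes. The rule of [7] admits general kernels, with a bound that depends on the complexity of the kernel family. The analyses in [8]–[10] assume regular edges. Wedgelets [11] and multiscale likelihood methods [12] compete with the best recursive partition of the image. A pointwise oracle, in contrast, need not make its choices at different points fit together.

This paper gives an oracle inequality in integrated risk with no assumption on the regularity of the image or on the number of sectors. For a set $U$ that is star-shaped about $x$, define its *core* by

$$\operatorname{core}U=\operatorname{conv}U\cap(2x-\operatorname{conv}U).$$

Suppose that there are $n$ pixels, that the image $\theta$ takes values in $[0,1]$, and that the noise variances are of order $\sigma^2\le n/e$. Theorem 2 bounds the mean squared error of one estimate by a constant times

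$$\int_{[0,1]^2}\min\Big\{1,\ \inf_U\Big[\sup_{y\in U}|\theta(y)-\theta(x)|^2+\frac{\sigma^2\log(n/\sigma^2)}{n\,|\operatorname{core}U|}\Big]\Big\}\,dx .$$

The image has to be homogeneous only on $U$, not on its core. For instance, homogeneity along the three segments joining $x$ to the vertices of a triangle with centroid $x$ is worth as much, up to a constant, as homogeneity on the whole triangle. Theorem 3 shows that both the logarithm and the passage to the core are necessary.

The main step is an approximation result, Theorem 1. In the plane, two stars that surround nearby centers must cross, unless one is much smaller than the other. Crossing stars carry nearly equal values. This forces the independent choices of the oracle into a structure with a short description.

Several tools are borrowed. The core is the Macbeath region [15] of the convex hull. The crossing lemma is a quantitative relative of Moore's theorem on disjoint triods [16], and the selection of centers is a Vitali-type argument. The passage from code length to risk is due to Barron, Cover and Li [13], [14]; see also [12]. The lower bounds adapt constructions from [18] and [19].

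Our results concern local constant approximation in the plane, with the maximal deviation as bias rather than the summed modeling bias of [1]. We do not analyze the fast algorithm of [1] itself. Our estimate is not computationally efficient, and the constants are very large.

The paper is organized as follows. Section II defines the model and the oracle. Section III describes the estimate. The theory is developed in Section IV.

## II. Observations and Ideal Neighborhoods

### A. Stochastic Observations

The square $Q=[0,1]^2$ is divided into $n$ equal square pixels $\Pi_i$. The image is a measurable function $\theta:Q\to\Theta$, where $\Theta\subseteq[0,1]$ is a closed interval. We observe independent variables

$$Y_i\sim P_{\theta_i},\qquad \theta_i=n\int_{\Pi_i}\theta(x)\,dx .$$

Here $(P_\theta)$ is an exponential family with densities $p(y,\theta)=p(y)\exp\{\eta y-\Psi(\eta)\}$, parametrized by the mean $\theta=\Psi'(\eta)$. We assume the following condition.

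**(V)** For all $\theta\in\Theta$, the variance of $P_\theta$ lies in $[V_-,V_+]$, where $0<V_-\le V_+<\infty$.

This covers Gaussian observations, scaled Poisson observations with intensity bounded away from zero, and Bernoulli observations with mean bounded away from zero and one.

Put $\sigma^2=V_+^2/V_-$ and $q=(V_+/V_-)^2$. In the Gaussian case, $\sigma^2$ is the noise variance and $q=1$. Since $V_-\le\Psi''\le V_+$, we have

$$-2\log\int\sqrt{dP_\theta\,dP_{\theta'}}\ge\frac{(\theta-\theta')^2}{4\sigma^2},\qquad \mathcal K(\theta,\theta')\le\frac{q(\theta-\theta')^2}{2\sigma^2},\tag{1}$$

where $\mathcal K$ is the Kullback–Leibler divergence. The loss is $\|\hat\theta-\theta\|_n^2=n^{-1}\sum_i(\hat\theta_i-\theta_i)^2$.

### B. Oracle Risk

A set $U\subseteq Q$ containing $x$ is *star-shaped about* $x$ if $[x,y]\subseteq U$ for all $y\in U$. Write $|\cdot|$ for area and

$$b(U)=\sup_{y\in U}|\theta(y)-\theta(x)| .$$

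For a pixelwise constant image and a measurable $U$, the local mean with weights $n|U\cap\Pi_i|$ has quadratic risk at most $b(U)^2+\sigma^2/(n|U|)$. The ideal neighborhood minimizes this bound.

Call $U$ *$\kappa$-balanced*, $0<\kappa\le1$, if $x-\kappa(\operatorname{conv}U-x)\subseteq\operatorname{conv}U$. An example is a union of any number of pairs of opposite sectors, with the two lengths in each pair within a factor $1/\kappa$ of each other. A balanced star need not contain two opposite rays, however. The ideal risk over balanced neighborhoods is

$$I_\kappa(\theta)=\int_Q\min\Big\{1,\inf_{U\ \kappa\text{-balanced}}\Big[b(U)^2+\frac{\sigma^2}{n|U|}\Big]\Big\}dx .$$

Our main benchmark involves all star-shaped sets, including those of zero area. For $\tau>0$ define

$$\rho_\tau(x)=\min\Big\{1,\inf_U\Big[b(U)^2+\frac{\tau}{|\operatorname{core}U|}\Big]\Big\},\qquad R_\tau(\theta)=\int_Q\rho_\tau(x)\,dx.\tag{2}$$

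Integrals of such infima are understood as upper integrals. Note that $\rho_\tau\ge\tau$ when $\tau\le1$.

## III. Estimation Algorithm

### A. Lists of Ellipses

Let $\mathbb D$ be the closed unit disc. A *record* consists of a center $\tilde z\in\mathbb R^2$, a value $v$, and $2\times2$ matrices $W_1,\dots,W_m$. We call $m$ its depth. The record defines the ellipses

$$F_j=\tilde z+W_1\cdots W_j\mathbb D,\qquad 1\le j\le m .$$

All numbers in a record are dyadic rationals in $[-2,2]$. A *list* $\omega$ is a finite, possibly empty, sequence of records.

A number with denominator $2^k$ is written with $2k+4$ bits: first $k$ in unary, then the numerator. One-bit flags indicate whether another matrix or another record follows. This is a prefix code. If $\ell(\omega)$ denotes the number of bits multiplied by $\log2$, then

$$\sum_\omega e^{-\ell(\omega)}\le1.\tag{3}$$

### B. ICI Decoding

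A list defines an image $g_\omega$ in two steps.

1) Put $g_0=0$. For each $j\ge1$ up to the largest depth, consider the records whose $j$th ellipse contains $x$. Let $g_j(x)$ be the value of the record for which this ellipse has the least area, with ties resolved by list order. Put $g_j(x)=0$ if there is no such record.

2) Let $\varkappa(x)$ be the largest $k$ for which the intervals $[g_j(x)-49\cdot2^{-j},\,g_j(x)+49\cdot2^{-j}]$, $0\le j\le k$, have a common point. Put $g_\omega(x)=g_{\varkappa(x)}(x)$.

### C. Selection of the List

Let $\theta_i^\omega$ be the mean of $g_\omega$ over $\Pi_i$, projected onto $\Theta$. The estimate is

$$\hat\theta=\theta^{\hat\omega},\qquad \hat\omega=\arg\max_\omega\Big\{\sum_i\log p(Y_i,\theta_i^\omega)-2\ell(\omega)\Big\},\tag{4}$$

with ties resolved by a fixed enumeration. It has no tuning parameters. The proof of Theorem 2 shows that the maximum is attained almost surely.

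## IV. Theoretical Study

Below, $C$ and $c$ denote positive absolute constants. A *body* is a compact convex planar set with nonempty interior that is symmetric about the origin. Its support function is $h_H(e)=\max_{u\in H}\langle u,e\rangle$. By John's theorem [17], for every body $H$ there is an ellipse $E(H)$ centered at the origin with

$$H\subseteq E(H)\subseteq\sqrt2\,H .$$

### A. Crossing of Stars

A *spider* with center $y$ and ellipse $K$ is a finite union $S$ of segments $[y,y+p]$, called legs, such that

$$y+K\subseteq\operatorname{conv}S,\qquad S\subseteq y+20K .$$

Here $K$ is a nondegenerate ellipse centered at the origin. For every vector $e$, some leg satisfies $\langle p,e\rangle\ge h_K(e)$.

*Lemma 1:* If $U$ is star-shaped about $x$ and $|\operatorname{core}U|>0$, then $U$ contains a spider with center $x$ whose ellipse has area at least $|\operatorname{core}U|/1600$.

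*Proof:* By an affine map and John's theorem, assume that $x=0$ and $\mathbb D\subseteq\operatorname{core}U\subseteq2\mathbb D$. We claim that for every unit vector $e$, some $p\in U\cap\mathbb D$ has $\langle p,e\rangle>1/20$. By compactness, finitely many such points then serve all $e$. They define a spider with ellipse $\mathbb D/20$.

Suppose that the claim fails for $e=(0,1)$. By star-shapedness, every $p\in U$ satisfies $p_2\le\max(1,|p|)/20$. Hence $p_2^+\le(1+|p_1|)/10$.

Write $e=\mathbf Ep$ for a finitely supported random point $p\in U$. Put $s=\mathbf Ep_2^+\ge1$ and $m=\mathbf Ep_1^+=\mathbf Ep_1^-$. Then $\mathbf Ep_2^-=s-1$ and $10s\le1+2m$, so $m\ge4.5s$.

The two points $s^{-1}\mathbf E[p\,1(\pm p_1>0)]$ belong to $\operatorname{conv}U$. Their first coordinates are $\pm m/s$, and their second coordinates lie in $[-1,1]$. Averaging each with a suitable point of $\mathbb D$ on the second axis gives $(\pm m/(2s),0)\in\operatorname{conv}U$. Since $m/(2s)>2$, this contradicts $\operatorname{core}U\subseteq2\mathbb D$. ∎

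Consider a nonempty family of spiders. Let $\Gamma$ be their union and let $H$ be the closed convex hull of their ellipses, assumed bounded. We call $(x,H,\Gamma)$ a *$t$-frame* if all the centers lie in $x+tH$. A $t$-frame is also an $s$-frame for every $s\ge t$.

*Lemma 2:* There are absolute constants $t_0>0$ and $C_1\ge1$ with the following properties. Let $(x,H,\Gamma)$ be a $t$-frame with $t\le t_0$.

(a) If $T$ is star-shaped about $y\in x+tH$, is disjoint from $\Gamma$, and $y\pm u\in\operatorname{conv}T$, then $u\in C_1tH$.

(b) If $(x',H',\Gamma')$ is a $t$-frame such that $\Gamma'\cap\Gamma=\emptyset$, $|H'|\le|H|$, and $x'+tH'$ meets $x+tH$, then $H'\subseteq C_1tH$.

*Proof:* By affine invariance, assume that $x=0$ and $E(H)=\mathbb D$. The spiders of the first frame then have centers of norm at most $t$ and legs of length at most $20$. For every unit vector $e$, one of them has $h_K(e)\ge1/2$.

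Put $w=10^{-4}$, $M=10^6$ and $C_0=2M^2$. We first prove the following statement.

($*$) Let $t\le s\le w/(2M)$. If $T$ is star-shaped about $y$, $|y|\le s$, $T\cap\Gamma=\emptyset$, and $y\pm u\in\operatorname{conv}T$, then $|u|\le C_0s$.

Let $\Omega$ be the set of unit vectors $e$ with $y+Mse\in T$. It suffices to find a vector $\mu$ such that

$$|\mu|\le1,\qquad\langle\mu,e\rangle\ge1/M\quad\text{for all }e\in\Omega.\tag{5}$$

Indeed, every $\xi\in T-y$ then satisfies $|\xi|/M\le\langle\mu,\xi\rangle+2Ms$. This inequality defines a convex set, so it holds for $\xi=\pm u$. Adding these two inequalities gives ($*$).

We may assume that $\Omega\ne\emptyset$. Take a spider of the frame, with center $y_0$, and call a leg *long* if its length is at least $w$. The union of the segments $[y,y+Mse]$, $e\in\Omega$, is connected and avoids the spider. It lies in the open disc of radius $w$ about $y_0$, hence in one of the sectors into which the long legs cut that disc.

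Let $\Sigma$ be the open cone of this sector, translated to the origin. For $e\in\Omega$ we have $e+(y-y_0)/(Ms)\in\Sigma$. Thus every $e\in\Omega$ is within $2/M$ of $\Sigma$. There are two cases.

*Some ellipse of the frame contains $w\mathbb D$.* Use its spider, and let $\mu$ be the unit bisector of $\Sigma$. Some leg $p$ has $\langle p,\mu\rangle\ge w$. This leg is long, so it lies outside $\Sigma$. Therefore the cosine of the half-angle of $\Sigma$ is at least $w/20$. For $e\in\Omega$ it follows that

$$\langle\mu,e\rangle\ge\frac w{20}\Big(1-\frac2M\Big)-\frac2M\ge\frac1M .$$

*All ellipses have minor semiaxis less than $w$.* Take one with major semiaxis at least $1/2$, and let $a_1,\nu_1$ be unit vectors along its major and minor axes. Its spider has long legs $p^\pm$ with $\pm\langle p^\pm,a_1\rangle\ge1/2$ and $|\langle p^\pm,\nu_1\rangle|\le20w$.

The rays along these two legs form the graph of a function with slopes at most $40w$ in absolute value, and $\Sigma$ lies on one side of this graph. For a suitable sign of $\nu_1$, we therefore have $\langle\nu_1,e\rangle\ge-0.01$ on $\Omega$.

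Take a second ellipse with $h_K(\nu_1)\ge1/2$, and define $a_2,\nu_2$ in the same way. Then $|\det(\nu_1,\nu_2)|=|\langle a_2,\nu_1\rangle|\ge1/2-w$. Consequently $|\langle\nu_1,e\rangle|+|\langle\nu_2,e\rangle|\ge0.49$ for every unit vector $e$. On $\Omega$ this gives $\langle\nu_1+\nu_2,e\rangle\ge0.45$, so (5) holds with $\mu=(\nu_1+\nu_2)/2$.

This proves ($*$). Part (a) follows because $\mathbb D\subseteq\sqrt2H$.

For (b), choose coordinates along the axes of $E(H')$, with the major semiaxis $L$ first. The minor semiaxis is at most $2$, since $|E(H')|\le2|H|\le2\pi$. Take a spider of the second frame with $h_K((1,0))\ge L/2$. Its center $y$ lies in $tH+2tH'$, so

$$|y_1|\le t(1+2L),\qquad|y_2|\le5t .$$

Suppose that $|y_1|>245C_0t$, say with $y_1<0$. Then $L\ge1$ and $|y_1|\le3tL$. The spider has a leg $p$ with $p_1\ge L/2$ and $|p_2|\le40$. Put $\lambda=|y_1|/p_1\le6t$.

For small $t_0$, the segment $[y,y+2\lambda p]$ lies in this leg. Its midpoint has first coordinate zero and norm at most $5t+240t=245t$. Its half-length exceeds $245C_0t$. This contradicts ($*$).

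Hence $|y|\le250C_0t$. Applying ($*$) to the spider itself gives $L/2\le250C_0^2t$. Since $H'\subseteq L\mathbb D\subseteq\sqrt2LH$, part (b) follows. ∎

From now on we fix the absolute constant

$$t=\min\{t_0/30,\ 1/(300C_1)\}.$$

We always apply Lemma 2 with parameter $30t$. Its conclusions then give $u\in H/10$ and $H'\subseteq H/10$.

### B. Propagation of Homogeneity

Fix an image $\theta$, a number $\tau\in(0,1/2]$, and a measurable function $r$ with $\rho_\tau\le r\le1$. Define the integer *level* $j(x)$ and the *tolerance* $\delta(x)$ by

$$\delta(x)=2^{-j(x)},\qquad\delta(x)^2/4<r(x)\le\delta(x)^2 .$$

Then $0\le j(x)\le\log_4(1/\tau)$. Call $x$ *active* if $j(x)\ge1$.

An active point has a neighborhood with $b(U)^2+\tau/|\operatorname{core}U|\le2\delta(x)^2$. Put $\tau_0=\tau/3200$. By Lemma 1, there is a spider $S_x\subseteq Q$ with center $x$ and ellipse $K_x$ such that

$$|\theta-\theta(x)|\le2\delta(x)\ \text{ on }S_x,\qquad|K_x|\ge\tau_0/\delta(x)^2.\tag{6}$$

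We enlarge this spider until the oracle pays a definite amount throughout its central region.

*Lemma 3:* Every active $x$ has a $t$-frame $(x,H_x,\Gamma_x)$ whose *cell* $D_x=x+tH_x$ lies in $Q$ and which has the following properties.

(i) $|\theta-\theta(x)|\le6\delta(x)$ on $\Gamma_x$.

(ii) $\delta(y)^2>\tau_0/(4|H_x|)$ for all $y\in D_x$.

(iii) If $(x',H',\Gamma')$ is a $30t$-frame, $x\in x'+10tH'$, and $\Gamma_x\cap\Gamma'=\emptyset$, then $H_x\subseteq H'/10$.

*Proof:* Start from the single spider $S_x$, so that $H^0=K_x$. Suppose that a finite $t$-frame $(x,H^k,\Gamma^k)$ has been built from spiders in $Q$.

For every direction $e$, one of its spiders, with center $y$, has $h_K(e)=h_{H^k}(e)$. Since $y+K\subseteq Q$, the maximum of $\langle\cdot,e\rangle$ over $Q$ is at least $\langle x,e\rangle+(1-t)h_{H^k}(e)$. Hence $x+tH^k\subseteq Q$.

If some $y\in x+tH^k$ satisfies $\delta(y)^2\le\tau_0/(4|H^k|)$, add $S_y$ to the family. Otherwise stop. Such a point $y$ is active because $|H^k|\ge\tau_0$. The enlarged family is again a $t$-frame.

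By (6), $|K_y|\ge4|H^k|$. Thus $|H^k|\ge4^k|K_x|$. All these bodies lie in $[-1/2,1/2]^2$, so the process stops. The stopping rule is (ii).

The added spider $S_y$ meets $\Gamma^k$, since otherwise Lemma 2(a) would give $K_y\subseteq H^k/10$. Moreover, $\delta(y)\le2^{-k-1}\delta(x)$, and the oscillation of $\theta$ on $S_y$ is at most $4\delta(y)$. Hence, on $\Gamma_x$,

$$|\theta-\theta(x)|\le2\delta(x)+4\delta(x)\sum_{k\ge0}2^{-k-1}=6\delta(x).$$

For (iii), Lemma 2(a) gives $H^0\subseteq H'/10$. If $H^k\subseteq H'/10$, then the next center $y$ lies in $x'+11tH'$. The same lemma gives $K_y\subseteq H'/10$, and therefore $H^{k+1}\subseteq H'/10$. ∎

### C. Selection of Hubs

Call two active points $x,y$ *linked* if $D_x\cap D_y\ne\emptyset$ and $1/4\le|H_x|/|H_y|\le4$. Every active point is linked to itself.

*Lemma 4:* A set $Z$ of pairwise unlinked active points has at most $C\tau^{-1}\int_Qr$ elements.

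*Proof:* It suffices to consider finite $Z$. The cells $D_z$ containing a given point $y$ have areas that differ pairwise by factors greater than $4$. By Lemma 3(ii),

$$\sum_{z\in Z}\frac{1(y\in D_z)}{|D_z|}\le\frac43\max_{z\in Z}\frac{1(y\in D_z)}{t^2|H_z|}\le\frac{16\,\delta(y)^2}{3t^2\tau_0}.$$

The left side integrates to the cardinality of $Z$, and $\delta^2\le4r$. ∎

Build a pairwise unlinked set $Z$ by going through the levels from the highest down to $1$. At each level, add points of that level for as long as possible. This terminates by Lemma 4. Call the selected points *hubs*. Every active $x$ is linked to a hub $z$ with $j(z)\ge j(x)$.

For a hub $z$ and $1\le j\le j(z)$, put

$$\mathcal X_{z,j}=\{x:\ x\text{ is linked to }z,\ j(x)\ge j\}.$$

Unite the frames of all $x\in\mathcal X_{z,j}$. Denote the resulting body by $B_{z,j}$ and the union of the spiders by $\Gamma_{z,j}$. Every such $x$ lies in $z+tH_z+tH_x$. Therefore

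$$\mathcal X_{z,j}\subseteq z+2tB_{z,j},\tag{7}$$

and $(z,B_{z,j},\Gamma_{z,j})$ is a $3t$-frame. The bodies are nested:

$$\mathbb D\supseteq B_{z,1}\supseteq\dots\supseteq B_{z,j(z)}\supseteq K_z .$$

If $x$ is linked to $z$, then $\Gamma_x$ meets $\Gamma_z$. Otherwise Lemma 2(b) would make the areas of their bodies differ by a factor of at least $100$. Lemma 3(i) now yields

$$|\theta-\theta(z)|\le12\cdot2^{-j}\ \text{ on }\mathcal X_{z,j},\qquad|\theta-\theta(z)|\le18\cdot2^{-j}\ \text{ on }\Gamma_{z,j}.\tag{8}$$

The next lemma explains why the decoder prefers the ellipse of least area.

*Lemma 5:* Let $z,z'$ be hubs of level at least $j$. If $x\in\mathcal X_{z,j}$ and $x\in z'+10tB_{z',j}$, then

$$|\theta(x)-\theta(z')|\le48\cdot2^{-j}\qquad\text{or}\qquad B_{z,j}\subseteq B_{z',j}/10 .$$

*Proof:* If $\Gamma_{z,j}$ meets $\Gamma_{z',j}$, the first alternative follows from (8). Suppose that they are disjoint, and write $B'=B_{z',j}$.

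By Lemma 3(iii), $H_x\subseteq B'/10$, so $D_x\subseteq z'+11tB'$. The cell $D_z$ meets $D_x$, and $|H_z|\le4|H_x|\le|B'|$. Lemma 2(b) gives $H_z\subseteq B'/10$. Consequently $D_z\subseteq z'+12tB'$.

For any $y\in\mathcal X_{z,j}$, the cell $D_y$ meets $D_z$, and $|H_y|\le4|H_z|\le|B'|$. Lemma 2(b) again gives $H_y\subseteq B'/10$. Taking the closed convex hull proves the second alternative. ∎

### D. Approximation Result

*Theorem 1:* Let $\theta:Q\to[0,1]$ and $0<\tau\le1/2$, and let $r$ be measurable with $\rho_\tau\le r\le1$. There is a list $\omega$ such that

$$|g_\omega(x)-\theta(x)|\le294\sqrt{r(x)}\ \text{ for all }x\in Q,\qquad\ell(\omega)\le C\,\frac{\log(1/\tau)}{\tau}\int_Qr .$$

*Proof:* We write one record for each hub $z$, of depth $m=j(z)$. Because its bodies are nested, all of them together will cost only $C\log(1/\tau)$ bits.

Put $A_0=\mathbb D$ and $A_j=3tB_{z,j}$. Starting from the identity matrix $T_0$, we construct $T_j=W_1\cdots W_j$ such that

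$$A_j\subseteq T_j\mathbb D\subseteq3A_j.\tag{9}$$

Given $T_{j-1}$, write $E(A_j)=T_{j-1}W\mathbb D$. Since $A_j\subseteq A_{j-1}$, we have

$$\|W\|\le\sqrt2,\qquad|\det W|\ge\frac{|A_j|}{9|A_{j-1}|}.$$

Let $k_j$ be the least nonnegative integer with $|\det W|\ge2^{-k_j}$. Then $\|W^{-1}\|\le\sqrt2\cdot2^{k_j}$ and $2^{k_j}\le18|A_{j-1}|/|A_j|$.

Round the entries of $W$ to the nearest multiples of $2^{-k_j-3}$, obtaining $\widetilde W$. Then $\|W^{-1}(\widetilde W-W)\|<1/5$. With $W_j=\frac54\widetilde W$ we get

$$E(A_j)\subseteq T_j\mathbb D\subseteq\tfrac32E(A_j),$$

which implies (9). The entries of $W_j$ lie in $[-2,2]$ and require at most $C(1+k_j)$ bits. The total cost telescopes:

$$\sum_{j=1}^m(1+k_j)\le6m+\log_2\frac{\pi}{|A_m|}\le C\log(1/\tau),$$

because $m\le\log_4(1/\tau)$ and $|A_m|\ge9t^2\tau_0$.

The ellipse $K_z\subseteq\mathbb D$ contains $(\tau_0/\pi)\mathbb D$. Hence another $C\log(1/\tau)$ bits specify a center $\tilde z\in z+tK_z$ and a value $v$ with $|v-\theta(z)|\le2^{-m}$. Lemma 4 and the inequality $\int r\ge\tau$ give the bound on $\ell(\omega)$.

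By (9), the ellipses $F_{z,j}$ of this record satisfy

$$z+2tB_{z,j}\subseteq F_{z,j}\subseteq z+10tB_{z,j}.\tag{10}$$

Fix $x$ and $1\le j\le j(x)$. There is a hub $z$ with $x\in\mathcal X_{z,j}$, and $x\in F_{z,j}$ by (7). Let $z'$ be the hub whose record defines $g_j(x)$. By (10), Lemma 5 applies. Its second alternative would imply

$$|F_{z,j}|\le100t^2|B_{z,j}|\le t^2|B_{z',j}|<|F_{z',j}|,$$

contrary to the choice of $z'$. Thus $|g_j(x)-\theta(x)|\le49\cdot2^{-j}$. This bound also holds for $j=0$.

All the decoder's intervals with $j\le j(x)$ therefore contain $\theta(x)$, so $\varkappa(x)\ge j(x)$. The intervals with indices $\varkappa(x)$ and $j(x)$ intersect. Hence

$$|g_\omega(x)-\theta(x)|\le98\delta(x)+49\delta(x)\le294\sqrt{r(x)}.\qquad∎$$

### E. Oracle Result

*Theorem 2:* Assume (V) and $n\ge e\sigma^2$. For every measurable $\theta:Q\to\Theta$, the estimate (4) satisfies

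$$\mathbf E\|\hat\theta-\theta\|_n^2\le Cq\,R_\tau(\theta),\qquad\tau=\frac{\sigma^2}{n}\log\frac n{\sigma^2}.\tag{11}$$

In particular, simultaneously for all $\kappa\in(0,1]$,

$$\mathbf E\|\hat\theta-\theta\|_n^2\le Cq\,\kappa^{-2}\log(n/\sigma^2)\,I_\kappa(\theta).\tag{12}$$

*Proof:* We include the penalized likelihood argument of [12]–[14]. Put

$$\Lambda_\omega=\prod_i\frac{p(Y_i,\theta_i^\omega)}{p(Y_i,\theta_i)},\qquad\alpha_\omega=\mathbf E\sqrt{\Lambda_\omega},\qquad\zeta=\sum_\omega e^{-\ell(\omega)}\frac{\sqrt{\Lambda_\omega}}{\alpha_\omega}.$$

By (3), $\mathbf E\zeta\le1$. Since $\alpha_\omega\le1$, the numbers $e^{-\ell(\omega)}\sqrt{\Lambda_\omega}$ are almost surely summable. Thus the maximum in (4) is attained. For any fixed $\omega$,

$$-2\log\alpha_{\hat\omega}\le2\log\zeta-\log\Lambda_{\hat\omega}+2\ell(\hat\omega)\le2\log\zeta-\log\Lambda_\omega+2\ell(\omega).$$

Take expectations, and use $\mathbf E\log\zeta\le0$ and (1). Averaging over pixels and projecting onto $\Theta$ do not increase the squared error. We obtain

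$$\mathbf E\|\hat\theta-\theta\|_n^2\le2q\int_Q(g_\omega-\theta)^2+\frac{8\sigma^2}{n}\ell(\omega).$$

Here $\sigma^2/n\le\tau\le1/e$, so $(\sigma^2/n)\log(1/\tau)\le\tau$. Applying Theorem 1 with a majorant $r$ such that $\int r\le2R_\tau(\theta)$ gives (11).

If $U$ is $\kappa$-balanced, its core contains $x+\kappa(\operatorname{conv}U-x)$. Hence $|\operatorname{core}U|\ge\kappa^2|U|$, and (12) follows. ∎

Inequality (11) can be much stronger than (12). If $U$ consists of the three segments from $x$ to the vertices of a triangle with centroid $x$, then $|U|=0$, while the core has two thirds of the triangle's area. Thus the bound loses nothing when the sectors are narrow and leave gaps, as do the windows used in [1].

### F. Lower Bounds

We show that (11) cannot be improved in two natural directions, even against an oracle restricted to rectangles. For $0\le\beta\le1$, let $R_\tau^{(\beta)}$ be defined as in (2), with $U$ restricted to axis-parallel rectangles containing $x$ and with $|\operatorname{core}U|$ replaced by $|\operatorname{core}U|^{1-\beta}|U|^\beta$. In particular, $R_\tau\le R_\tau^{(0)}$.

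*Theorem 3:* Let the noise be Gaussian with $\sigma=1$, let $\Theta=[0,1]$, and let $n$ be sufficiently large. The following bounds hold for every estimate $\tilde\theta$, with suprema over binary pixelwise constant images.

(a) If $\tau=u(\log n)/n$ and $1/\log n\le u\le1$, then

$$\sup_\theta\frac{\mathbf E\|\tilde\theta-\theta\|_n^2}{R_\tau^{(0)}(\theta)}\ge\frac{c}{u\,(1+\log(1/u))^2}.$$

(b) If $\tau=(\log n)/n$ and $0<\beta\le1$, then

$$\sup_\theta\frac{\mathbf E\|\tilde\theta-\theta\|_n^2}{R_\tau^{(\beta)}(\theta)}\ge\frac{c\,n^{\beta/2}}{\log^3n}.$$

*Proof:* Define

$$\psi(u)=\int_0^1\!\!\int_0^1\min\Big\{1,\frac u{v_1v_2}\Big\}\,dv_1dv_2 .$$

For $u\le1$, direct integration gives $\psi(u)=u\{1+\log(1/u)+\frac12\log^2(1/u)\}$. Also, $\psi(\lambda u)\le\lambda\psi(u)$ for $\lambda\ge1$.

Suppose that $\theta$ is constant inside an axis-parallel rectangle of area $a$. Use at each of its points the largest centered open subrectangle. The rectangle then contributes at most $a\psi(\tau/a)$ to $R_\tau^{(\beta)}$. For $\tau\ge1/n$, this is at most $C\tau\log^2n$.

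(a) Put $k=\lfloor n^{1/8}\rfloor$, $s=\lfloor\frac12\sqrt{\log k}\rfloor$ and $a=s^2/n$. In a central horizontal strip of height $s$ pixels, place $k$ disjoint blocks, each consisting of $k$ squares of $s\times s$ pixels. In each block, independently choose one square uniformly at random and give it the value $1$. The image is zero elsewhere.

Two choices within a block are at squared Euclidean distance $2s^2$ and have divergence $s^2$. By Fano's inequality [20], every rule misidentifies the chosen square with probability at least

$$1-\frac{s^2+\log2}{\log k}\ge\frac12 .$$

If the choice nearest to $\tilde\theta$ is wrong, the sum of squared errors in that block is at least $s^2/2$. The Bayes risk is therefore at least $ka/4$.

For each of these images, the bright squares contribute at most $ka\psi(\tau/a)\le Cka\psi(u)$ to the oracle risk. The two rectangles above and below the strip contribute at most $C\tau\log^2n$.

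The rest of the strip lies in at most $k+1$ columns of full height on which the image vanishes. A point of the strip at distance $d$ from the nearer side of its column has a centered window of area at least $d$. These points contribute at most $Ck\sqrt a\,\tau\log n$.

The last two contributions are at most $Ck\tau\le Cka\psi(u)$. Hence $R_\tau^{(0)}\le Cka\psi(u)$, which proves (a).

(b) Give the pixels of a central row independent uniform values in $\{0,1\}$. Let the image equal $1$ below this row and $0$ above it. Each pixel of the row has Bayes risk at least $c$, so the total Bayes risk is at least $cn^{-1/2}$.

The two rectangles outside the row contribute at most $C\tau\log^2n$ to the oracle risk. At a point of the row, use its pixel together with the column above or below that has the same value. This rectangle has area at least $n^{-1/2}/4$. Its core has area at least $v_1v_2/n$, where $v_1,v_2$ are the horizontal and vertical distances to the pixel boundary, measured in half-widths.

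The row therefore contributes at most $n^{-1/2}\psi(4\tau n^{1-\beta/2})$. Altogether $R_\tau^{(\beta)}\le Cn^{-(1+\beta)/2}\log^3n$, which proves (b). ∎

By part (a), the logarithm inside (11) cannot be replaced by any $o(\log n)$. Taking $u=1/\log n$ and using $I_1\le R_{1/n}^{(0)}$ also shows that the factor in (12), for fixed $\kappa$, is optimal up to $(\log\log n)^2$. By part (b), giving the oracle any fixed power of $|U|/|\operatorname{core}U|$ makes the price of adaptation polynomial in $n$.

## V. Conclusion

For planar images and exponential families satisfying (V), the ideal star-shaped neighborhood can be imitated in integrated risk once its size is measured by the symmetric core of its convex hull. The payment is one logarithm in the variance term, as in the classical pointwise choice of a scalar bandwidth, and this order is optimal. It depends neither on the number of sectors nor on the regularity of the image.

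The proof uses the crossing of segments in the plane and the maximal deviation as the measure of bias. It does not cover local polynomials of positive degree. Whether the same bound can be attained in polynomial time is not settled here.
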